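# What Joint Screening in Cox's Model Estimates When the Screening Size Is Large

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sure joint screening retains the $m$ covariates, out of $p$, that maximize Cox's partial likelihood. Its theory requires $m^2\log p=o(n)$, but it is used with $m=[n/\log n]$. We ask what the global maximizer estimates at such sizes. We assume a fixed set of covariates with fixed effects, independent standard normal noise covariates, finite follow-up, $m=O(n/\log n)$, $p\ge n$ and $\log p=o(n)$. The answer is governed by $\lambda=\binom pm^{1/(\nu n)}$, where $\nu$ is the probability of an observed failure. With probability tending to one, the maximizer exists if $\lambda/n\to0$ and does not exist if $\lambda/n\to\infty$. For $m=[n/\log n]$, the boundary is $\log p=\nu(\log n)^2+O(\log n)$. When $1\ll\lambda\ll n$, the estimator diverges at rate $\lambda$. After rescaling, it is equivalent to the rank likelihood estimator of a transformation model with *normal* errors, although the data follow Cox's model. For normal covariates and independent censoring, we prove sure screening throughout the range $\lambda=o(n)$. We also give a correctly specified Cox model with bounded active covariates in which a positive coefficient has an estimate tending to $-\infty$.

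*Key words and phrases:* Cox's model, monotone likelihood, normal scores, phase transition, rank likelihood, sure screening.

## 1. Introduction

Survival studies often record far more covariates than subjects, and the analysis then begins by screening. Fan and Lv (2008) introduced marginal screening and the customary retained size $m=[n/\log n]$. Marginal methods can miss covariates that act only jointly, so Xu and Chen (2014) screened generalized linear models by a sparsity-restricted likelihood. Yang, Yu, Li and Buu (2016) developed the sure joint screening (SJS) procedure for Cox's model, which maximizes the partial likelihood over all models of size $m$. Later work extended SJS to varying coefficients (Yang, Zhang, Li and Huang, 2019) and improved its computation (Chen, Liu and Xu, 2021).

The conditions under which Yang et al. (2016) proved sure screening imply $m^2\log p=o(n)$, while their numerical work takes $m=[n/\log n]$. Their proof shows that every model omitting an active covariate fits worse than the true model. The results of Xiong (2014) and Guo, Zhu and Fan (2020) for linear models rest on the same kind of comparison. In our setting this comparison is false once $\log\binom pm$ exceeds a certain multiple of $n$, because pure noise then fits better than the truth.

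Other work on overfitting does not cover this range. Candès and Sur (2020) and Zhang, Zhou and Ye (2022) found existence thresholds for logistic and Cox regression when $p\asymp n$ and there is no selection. Cover (1967) counted the orderings that a given set of covariates can induce. Fan and Zhou (2016) studied the best spurious fit for small model sizes, and Xu, Ohzeki and Kabashima (2025) studied the capacity of a perceptron with variable selection. To our knowledge, the target of the constrained partial likelihood estimator under severe overfitting has not been identified.

We identify it for fixed effects and independent normal noise covariates. Let $\lambda=\binom pm^{1/(\nu n)}$, where $\nu$ is the probability of an observed failure. Our contributions are as follows.

(a) We locate the existence boundary at $\lambda\asymp n$. The partial likelihood therefore tolerates $\log\binom pm$ of order $n\log n$.

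(b) We show that for $1\ll\lambda\ll n$, selection changes the model being fitted. The rescaled estimator is equivalent to a normal rank likelihood estimator, and it can have the wrong sign. We also evaluate the maximized partial likelihood to within $o(n)$.

(c) For normal covariates and independent censoring, we prove sure screening whenever $\lambda=o(n)$. If $\log p=n^\kappa$ with $0<\kappa<1$, this raises the admissible size from $o(n^{(1-\kappa)/2})$ to $(\nu-\epsilon)n^{1-\kappa}\log n$. The constant $\nu$ cannot be improved.

Section 2 states the main results. Section 3 treats the customary screening size and gives the example of sign reversal. Section 4 discusses limitations, and the Appendix contains the proofs.

## 2. The constrained partial likelihood at large model sizes

The survival time $T$ has hazard

$$h(t|\mathbf x)=h_0(t)\exp(\mathbf x^T\beta^*),\tag{2.1}$$

and is independent of the censoring time $C$ given $\mathbf x\in\mathbb R^p$. We observe $n$ independent copies of $(\mathbf x,Z,\delta)$, where $Z=\min(T,C)$ and $\delta=I(T\le C)$. We call the pairs $(Z_i,\delta_i)$ the outcomes. Let $(1),\dots,(N)$ label the observed failures in time order, let $R_j=\{i:Z_i\ge Z_{(j)}\}$, and let $X$ be the design matrix. For $\eta\in\mathbb R^n$, put

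$$D(\eta)=\sum_{j=1}^N\Big[\eta_{(j)}-\log\Big\{|R_j|^{-1}\sum_{i\in R_j}e^{\eta_i}\Big\}\Big].\tag{2.2}$$

Then $D(X\beta)=\ell_p(\beta)-\ell_p(0)$, where $\ell_p$ is the log partial likelihood. The SJS estimator $\hat\beta_m$ is any measurably chosen maximizer in

$$\hat D=\sup\{D(X\beta):\|\beta\|_0\le m\}.\tag{2.3}$$

Let $\hat s$ and $s^*$ be the supports of $\hat\beta_m$ and $\beta^*$. We impose three conditions.

**(C1)** There is a fixed set $A\supset s^*$ of size $q$ such that the law of $(\mathbf x_A,T,C)$ does not depend on $n$. The other covariates are independent $N(0,1)$ variables, independent of $(\mathbf x_A,T,C)$.

**(C2)** For some $\tau$, $C\le\tau$ and $Pr(Z=\tau)>0$, and $\nu=Pr(\delta=1)>0$. All exponential moments of $\|\mathbf x_A\|$ are finite, and $\mathcal I=E\{\delta\,\mathrm{Var}(\mathbf x_A|Z,\delta)\}$ is positive definite. The mutual information between $\mathbf x_A$ and $(Z,\delta)$ is finite.

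**(C3)** $q\le m=O(n/\log n)$, $p\ge n$ and $\log p=o(n)$.

Condition (C1) allows arbitrary dependence within $A$, including active covariates that are marginally independent of $T$. The matrix $\mathcal I$ is the usual information matrix of Cox's model. The mutual information is finite if $\mathbf x_A$ takes finitely many values, or if $C$ is independent of $(\mathbf x,T)$.

Write $\beta=(\alpha,b)$, $\hat\beta_m=(\hat\alpha,\hat b)$ and $X=(X_A,G)$ according to the partition $(A,A^c)$, and let $\alpha^*=\beta_A^*$. Define

$$H=\log\binom pm,\qquad \lambda=\exp\{H/(\nu n)\},\qquad H'=H+m\log\lambda .$$

We abbreviate "with probability tending to one" to w.h.p.

### 2.1 Existence

**Theorem 1.** *Suppose that (C1)–(C3) hold.*

*(a) If $\lambda/n\to0$, then w.h.p. the supremum in (2.3) is attained, $\hat D=H+O(n)$, and $1+\|\hat\beta_m\|\asymp1+\|\hat b\|\asymp\lambda$. For each $\epsilon>0$, w.h.p. some model of size $m$ disjoint from $A$ achieves $D\ge H-\epsilon n$.*

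*(b) If $\lambda/n\to\infty$, then w.h.p. some model of size $m$ disjoint from $A$ has $\sup\ell_p=0$, and the supremum in (2.3) is not attained.*

The true model achieves only $D=O(n)$, so part (a) shows why sure screening cannot be proved by comparison with it. In part (b), noise alone orders the failures perfectly, and the criterion cannot prefer any other model.

### 2.2 What is estimated

Let $\mathcal C=\{\eta:\eta_{(j)}\ge\eta_i\text{ for all }i\in R_j,\ j\le N\}$ be the convex cone of predictors that agree with the outcomes. Let $g\sim N(0,I_n)$, and let $\xi$ have independent standard Gumbel entries. These vectors are independent of each other and of the data. Write $Pr^*$ and $E^*$ for probability and expectation given the $\sigma$-field $\mathcal F$ generated by $X_A$ and the outcomes.

The partial likelihood is a rank likelihood with Gumbel errors (Kalbfleisch and Prentice, 1973):

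$$Pr^*(\eta+\xi\in\mathcal C)=\exp\{D(\eta)-D_\infty\},\qquad D_\infty=\sum_j\log|R_j|.\tag{2.4}$$

Its counterpart with normal errors (Prentice, 1978; Pettitt, 1982) is

$$\Psi(u)=D_\infty+\log Pr^*(u+g\in\mathcal C),\qquad \tilde\gamma\in\arg\max_{\gamma\in\mathbb R^q}\Psi(X_A\gamma).\tag{2.5}$$

Thus $\tilde\gamma$ fits the model in which an unknown decreasing function of $T$ equals $\mathbf x_A^T\gamma$ plus a standard normal error. It does not involve $m$, $p$ or the noise covariates.

**Theorem 2.** *Suppose that (C1)–(C3) hold, $\lambda\to\infty$ and $\lambda/n\to0$. Then*

$$\frac{\hat\alpha}{\|\hat b\|}=\tilde\gamma+o_P(1),\qquad \hat D=\Big(1+\frac m{\nu n}\Big)\log\binom pm+\Psi(X_A\tilde\gamma)+o_P(n).$$

The selected noise acts as a normal frailty with standard deviation $\|\hat b\|\asymp\lambda$, which overwhelms the Gumbel errors in (2.4). The active covariates are then fitted under the normal model. They contribute only $O(n)$ to $\hat D$, which can be of order $n\log n$. This is why the proof must determine $\hat D$ beyond its leading term.

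### 2.3 Sure screening property

**Theorem 3.** *Suppose that (C1)–(C3) hold, $\mathbf x_A$ is normal, $C$ is independent of $(\mathbf x,T)$, and $\beta^*\ne0$. If $\lambda/n\to0$, there are scalars $\kappa_n>0$ such that*

$$\hat\alpha=\kappa_n\{\alpha^*+o_P(1)\},\qquad \log\kappa_n=\log\lambda+O_P(1).$$

*In particular, $Pr(s^*\subset\hat s)\to1$, and w.h.p. all active coefficients are estimated with the correct sign.*

Theorem 3 covers both bounded and diverging $\lambda$. Its proof adapts an observation of Li and Duan (1989): with normal covariates, a misspecified convex fit still estimates the correct direction.

## 3. Examples

### 3.1 The customary screening size

Let $m=[n/\log n]$ and $r=\log p/\log n$. Then $H=(r-1)n+o(n)$, so $\lambda\sim\exp\{(r-1)/\nu\}$. Table 3.1 lists the consequences.

*Table 3.1: Behavior of $\hat\beta_m$ for $m=[n/\log n]$ under (C1)–(C3).*

| Dimension | Estimator | In the setting of Theorem 3 |
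|---|---|---|
| $r$ bounded | exists and is bounded | sure screening |
| $r\to\infty$, $r-\nu\log n\to-\infty$ | has norm of order $e^{r/\nu}$ and follows $\tilde\gamma$ | sure screening |
| $r-\nu\log n\to\infty$ | does not exist | a pure noise model is optimal |

In particular, if $\log p=n^\kappa$ with $0<\kappa<1$, then w.h.p. the estimator does not exist at the customary size.

### 3.2 A sign reversal

Let $A=\{1,2\}$, $h_0=1$ and $\alpha^*=(\log2,\log2)^T$. Let $\mathbf x_A$ equal $(1,0)$ and $(6,1)$ with probability $\epsilon$ each, and $(0,0)$ otherwise. Let $C=\tau=\log(1/\epsilon)$, and take the other covariates as in (C1). Condition (C2) holds.

**Theorem 4.** *Fix a sufficiently small $\epsilon>0$ in this model. If (C3) holds, $\lambda\to\infty$ and $\lambda/n\to0$, then w.h.p. $\hat\alpha_2\le-c\lambda$ for a constant $c>0$.*

The model is correctly specified and the second covariate doubles the hazard, yet its estimated hazard ratio tends to zero.

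## 4. Discussions

For large $m$, the constrained partial likelihood still responds to the active covariates, but it does so through a normal rank likelihood. With normal covariates and independent censoring, this preserves sure screening up to the existence boundary. Even then, the fitted coefficients are rescaled by a factor of order $\lambda$ and should not be read as log hazard ratios.

Our results concern the global maximizer, as does Theorem 2 of Yang et al. (2016), and not the output of a particular algorithm. Their theorem allows dependent designs and shrinking effects, so it is not contained in ours. We have not treated correlated or non-normal noise covariates, or the window $\lambda\asymp n$.

## Appendix

The positive constants $c,K$ may change from line to line. For matrices, $\|\cdot\|$ is the operator norm. We work on an event, holding w.h.p., on which $|N-\nu n|\le n^{2/3}$, $\|X_A\|\le K\sqrt n$, and at least $cn$ subjects have $Z_i=\tau$. Then $|R_j|\ge cn$ and $D_\infty=\nu n\log n+O(n)$. If $\lambda\le n$, then also $N\log\lambda=H+o(n)$ and $H'=H+O(n)$.

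The function $D$ is concave, is nonincreasing in the censored coordinates, and satisfies $|D(\eta)-D(\eta')|\le2n\|\eta-\eta'\|_\infty$. With the outcomes held fixed, an exchangeable vector without ties lies in $\mathcal C$ with probability $\prod_j|R_j|^{-1}$. Hence (2.4) gives

$$E\,e^{D(\eta)}=1\quad\text{for every exchangeable random vector }\eta.\tag{A.1}$$

Since $\|x-u\|^2\ge\|x\|^2/2-\|u\|^2$, comparison with a centered normal density gives

$$E^*\exp\{D(\sigma(u+g))+\|g\|^2/8\}\le e^{K(n+\|u\|^2)}\quad\text{for all }\sigma\ge0.\tag{A.2}$$

Given $\eta$, put $s=1+\|\eta\|/\sqrt n$. Consider the box with sides $[\eta_i-1,\eta_i]$ for failures and $[\eta_i-s,\eta_i]$ for censored subjects. It has $N(0,s^2I)$-probability at least $s^{-N}e^{-Kn}$, and $D\ge D(\eta)-2n$ on it. By (A.1),

$$D(\eta)\le N\log(1+\|\eta\|/\sqrt n)+Kn.\tag{A.3}$$

Uniformly for $\alpha$ in a compact set,

$$n^{-1}D(X_A\alpha)=\bar D(\alpha)+o_P(1),\qquad \|\nabla D(X_A\alpha)\|\le K\sqrt n\ \text{ w.h.p.},\tag{A.4}$$

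where $\bar D$ is concave with unique maximizer $\alpha^*$. The first statement is due to Andersen and Gill (1982). The second follows from $|\partial_iD(\eta)|\le1+ne^{\eta_i}/\sum_{l:Z_l=\tau}e^{\eta_l}$ and (C2).

We repeatedly use the theorem of Prékopa (1973) that marginals of log-concave functions are log-concave. It implies that $\Psi$ is concave, and that

$$\Phi(u,\sigma,y)=-\log Pr^*\{D(u+\sigma g)\ge y\}$$

is convex in $(u,y)$.

The first two lemmas construct good sparse fits. Their sequential and second moment schemes are related to those for sparse regression codes (Venkataramanan, Sarkar and Tatikonda, 2014; Venkataramanan, Joseph and Tatikonda, 2014). The sequential scheme follows a conditioned Brownian motion, in the spirit of Föllmer's construction (see Lehec, 2013).

**Lemma 1.** *Let $a\ge0$.*

*(i) If $R$ is log-concave, $ER(g)=1$ and $E\{R(g)-e^a\}_+=1/2$, then $Pr\{R(g)\ge e^a\}\ge e^{-a}/\{4(a+2)\}$.*

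*(ii) Let $\mathcal A$ be a fixed convex set with $Pr(g\in\mathcal A)\ge e^{-ka}$. Except with probability $\varrho=4k(a+2)e^a/(p-q)$, there is $b$ with $\|b\|=1$, $\|b\|_0\le k$ and $Gb\in\mathcal A$.*

**Proof.** (i) The function $f(s)=e^sPr\{R(g)\ge e^s\}$ is a log-concave probability density. Its tail $\bar F$ is log-concave, with $\bar F(a)=1/2$ and $\bar F(-2)\ge1-e^{-2}$. Therefore

$$2f(a)=f(a)/\bar F(a)\ge\log\{2(1-e^{-2})\}/(a+2)\ge1/\{2(a+2)\}.$$

(ii) Inspect independent normal columns one at a time. We show by induction on $k$ that the expected number needed is at most $4k(a+2)e^a$. Markov's inequality then gives the claim.

Write $P(\cdot)$ for standard normal measure. If $P(\mathcal A)\ge e^{-a}/2$, which includes the case $k=1$, wait for a column in $\mathcal A$. Otherwise put

$$\mathcal A_{t,x}=\{x':\sqrt t\,x+\sqrt{1-t}\,x'\in\mathcal A\},\qquad R_t(x)=P(\mathcal A_{t,x})/P(\mathcal A).$$

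The function $R_t$ is log-concave with mean one. The quantity $E\{R_t(g)-e^a\}_+$ is continuous on $[0,1]$. It equals $0$ at $t=0$ and $1-e^aP(\mathcal A)>1/2$ at $t=1$. Choose $t$ at which it equals $1/2$. By (i), after at most $4(a+2)e^a$ columns on average we find $x$ with $P(\mathcal A_{t,x})\ge e^{-(k-1)a}$. Apply the induction hypothesis to the convex set $\mathcal A_{t,x}$ and the uninspected columns. ∎

**Lemma 2.** *Let $\lambda\le n$, fix $\epsilon,B>0$, and let $(\alpha,\sigma,y)$ be $\mathcal F$-measurable. Then $Pr^*(\hat D\ge y)=1-o(1)$ uniformly on each of the events*

*(i) $\Phi(X_A\alpha,\sigma,y)\le H-\epsilon n$;*

*(ii) $\Phi(X_A\alpha,\sigma,y)\le H'-\epsilon n$, $\|\alpha\|\le B\sigma$ and $y\ge H-Bn$.*

**Proof.** We find a unit vector $b$ with at most $k=m-q$ nonzero entries such that $D(X_A\alpha+\sigma Gb)\ge y$. Both events force $H\ge cn$, and hence $k\to\infty$. By (C3),

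$$k\log\{(p-q)/k\}=H+o(n),\qquad k\log(2+n\log n/k)=o(n).$$

For (i), use Lemma 1(ii) with $a=(H-\epsilon n)/k$. Then $k\log\varrho\le-\epsilon n+o(n)$, so $\varrho\to0$.

For (ii), we may assume by (i) that $m\log\lambda>\epsilon n/2$. Then $k\asymp n/\log n$ and $H\asymp n\log n$. Put $u=X_A\alpha/\sigma$. By (A.2), for large $K$ the set

$$\mathcal A=\{x:D(\sigma(u+x))\ge y,\ \|x\|\le K\sqrt n\}$$

has $P(\mathcal A)\ge e^{-H'+\epsilon n}/2$.

Form $k$ disjoint blocks of $p_0=\lfloor(p-q)/k\rfloor$ columns of $G$. Then $k\log p_0=H+o(n)$ and $\log p_0\asymp(\log n)^2$. Draw one column uniformly from each block, draw $\zeta$ uniformly from $[1,2]^k$, and let $b$ have the entries $\zeta/\|\zeta\|$ at the chosen columns. Let $W=Pr_b(Gb\in\mathcal A)$. Then $E^*W^2/(E^*W)^2=E\,\Gamma(\rho)$. Here $\rho=\langle b,b'\rangle\ge0$ for an independent copy $b'$, and

$$\Gamma(\rho)=Pr(g\in\mathcal A,\ g'\in\mathcal A)/P(\mathcal A)^2$$

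for standard normal vectors with correlation $\rho$. It suffices to prove $E\,\Gamma(\rho)\le1+o(1)$. We have

$$\Gamma(\rho)\le\min\{(1-\rho^2)^{-n/2}e^{K\rho n},\ (1-\rho^2)^{-N/2}e^{Kn},\ 1/P(\mathcal A)\}.\tag{A.5}$$

The third bound is trivial. The first holds because the density of $(g,g')$ relative to independent vectors is at most $(1-\rho^2)^{-n/2}\exp\{\rho(\|g\|^2+\|g'\|^2)/2\}$.

For the second bound, note that deleting the censored subjects increases the partial likelihood and lowers $D_\infty$ by at most $\log\binom nN\le n$. Apply (A.2) to the sample of failures. It shows that the projection of $\mathcal A$ on the failure coordinates has normal measure at most $e^{-y+Kn}\le e^{Kn}P(\mathcal A)$. Now use the density bound in dimension $N$ to bound $Pr(g'\in\mathcal A|g)$ for $g\in\mathcal A$.

Let $J$ be the number of blocks in which $b$ and $b'$ use the same column. Then $Pr(J\ge j)\le\binom kjp_0^{-j}$, $\rho\le4J/k$ and $1-\rho\ge(k-J)/(4k)$. Put $k'=k\{1-(\log n)^{-2}\}$. By the first bound in (A.5):

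- $J=0$ contributes at most $1$ to $E\,\Gamma(\rho)$.
- $1\le J\le k/8$ contributes at most $\sum_{j\ge1}(ke^{Kn/k}/p_0)^j=o(1)$.
- $k/8<J\le k'$ contributes at most $2^kp_0^{-k/8}e^{Kn\log\log n}=o(1)$.

Finally, $Pr(J>k')\le e^{-H+o(n)}$. The distance $\Delta$ between $\zeta/\|\zeta\|$ and $\zeta'/\|\zeta'\|$ is independent of $J$, and $1-\rho^2\ge\Delta^2/2$. For a large constant $K_1$, the second bound in (A.5) gives $\Gamma\le e^{H-n}$ when $\Delta>K_1/\lambda$, so this case contributes $o(1)$.

If $\Delta\le K_1/\lambda$, then $\zeta'$ lies in a cylinder of length $2\sqrt k$ and radius $2\sqrt kK_1/\lambda$ about the ray through $\zeta$. This has probability at most $K^k\lambda^{1-k}=\lambda^{-m}e^{o(n)}$. By the third bound in (A.5), the contribution is at most $e^{-\epsilon n+o(n)}$. ∎

To find parameters to which Lemma 2 applies, define $\Psi_\sigma(u)=\log E^*e^{D(\sigma(u+g))}$. If $0\le a<D_\infty-\Psi(u)-\log2$, then there is $\sigma>0$ with

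$$\Phi\{\sigma u,\sigma,a+\Psi_\sigma(u)\}\le a+\log\{4(a+2)\}.\tag{A.6}$$

Indeed, $R=\exp\{D(\sigma(u+g))-\Psi_\sigma(u)\}$ is log-concave in $g$ with mean one. The quantity $E^*(R-e^a)_+$ is continuous in $\sigma$ and vanishes at $\sigma=0$. As $\sigma\to\infty$, it tends to $1-e^{a+\Psi(u)-D_\infty}>1/2$. So Lemma 1(i) applies for some $\sigma$.

**Proof of Theorem 1.** For (b), apply Lemma 1(ii) to the interior of $\mathcal C$, with $k=m$ and $a=D_\infty/m$. Since $m\log\varrho\le D_\infty-H+o(n)\le-n$, w.h.p. some $Gb$ with $\|b\|_0\le m$ lies in that interior. Then $\ell_p\{(0,tb)\}\to0$ as $t\to\infty$, whereas $\ell_p<0$ everywhere.

For (a), note that $(D_\infty-H)/n\to\infty$. Use (A.6) with $u=0$ and $a=H-\epsilon n$, and then the construction in Lemma 2(i). This gives the assertion about noise models, which is trivial if $H\le\epsilon n$.

For the upper bounds, let $k=m+q$, and put $V(Y)=\sup_\theta D(Y\theta)$ for an $n\times k$ matrix $Y$. We claim that the average of $e^{V(Y)}$ over the row permutations of $Y$ is at most $e^{Kn}$.

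The hyperplanes $(Y\theta)_i-(Y\theta)_l=t$, for integers $|t|\le n^2$, cut $\mathbb R^k$ into at most $n^{Kk}\le e^{Kn}$ faces. These faces do not depend on the row order. Choose one point $\theta'$ in each. If $\eta=Y\theta$ has $D(\eta)\ge0$, then $\eta_i-\eta_{(j)}\le D_\infty<n^2$ for $i\in R_j$. For $\eta'=Y\theta'$ with $\theta'$ in the same face,

$$\eta_i'-\eta'_{(j)}\le\max\{\eta_i-\eta_{(j)}+1,-n^2\}.$$

Thus $D(\eta')\ge D(\eta)-n\log4$, and $e^{V(Y)}\le4^n\sum_{\theta'}e^{D(Y\theta')}$. The claim follows from (A.1).

Let $S$ range over the sets of $m$ columns of $G$, and let $e$ range over a $1$-net of the unit sphere of $\mathbb R^m$ of size at most $3^m$. Put $z_{(j)}=-j/n$, and $z_i=-2$ for censored subjects. Let $E_0$ refer to the law under which covariates and outcomes are independent, with their true marginals. The claim gives

$$E_0\exp\{V(X_A,G_S)+\|G_S\|^2/8\}\le e^{Kn},\qquad E_0\exp\{V(X_A,G_S+ze^T)\}\le e^{Kn}.$$

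The first bound uses $Ee^{\|G_S\|^2/8}\le e^{Kn}$. The second uses that the $N(z,I)$ density is at most $e^{Kn}$ times the $N(0,2I)$ density.

Since the mutual information is finite, the likelihood ratio of the true law to this law is w.h.p. at most $e^{Kn}$. Markov's inequality and a union bound show that w.h.p., for all $S$ and $e$,

$$V(X_A,G_S)+\|G_S\|^2/8\le H+Kn,\qquad V(X_A,G_S+ze^T)\le H+Kn.\tag{A.7}$$

In particular, $\hat D=H+O(n)$.

Now take any $m$-sparse $\beta=(\alpha,b)$ with $D(X\beta)\ge\max(0,H-n)$, and let $S$ contain the support of $b$. By (A.7), $\|G_S\|\le K\sqrt n$. Choose $e$ with $t=\langle e,b\rangle\ge\|b\|/2$. Evaluating the second bound of (A.7) at $\beta/2$ and using concavity gives $D(tz)\le H+Kn$. For $t\ge1$,

$$\sum_{i\in R_j}e^{t(z_i-z_{(j)})}\le1+2n/t,$$

so $D(tz)\ge N\log\min(t,n)-Kn$. As $\lambda=o(n)$, it follows that $\|b\|\le K\lambda$.

Choose $r$ such that $\bar D\le-1$ on the sphere of radius $r$. If $\|\alpha\|\ge r$, then concavity and (A.4) give

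$$0\le D(rX\beta/\|\alpha\|)\le-n/2+Kn\|b\|/\|\alpha\|.$$

Hence $\|\alpha\|\le K(1+\|b\|)$ in all cases. The set of such $\beta$ is therefore nonempty and compact, so the maximum is attained. Finally, (A.3) gives $1+\|b\|\ge c\lambda$. ∎

**Lemma 3.** *Let $\lambda=o(n)$ and $\epsilon>0$. W.h.p. there is $(\alpha,\sigma)$ within distance $\epsilon$ of $(\hat\alpha,\|\hat b\|)$ such that $\Phi(X_A\alpha,\sigma,\hat D-\epsilon n)\le H'+\epsilon n$.*

**Proof.** Call $\beta=(\alpha,b)$ bad if $\Phi\{X_A\alpha,\|b\|,D(X\beta)\}>H'+\epsilon n$. Given $\mathcal F$, the vector $Gb$ has the law of $\|b\|g$. So a fixed $\beta$ is bad with probability at most $e^{-H'-\epsilon n}$.

Let $k=m+q$. Sum over $S$ the volume of the bad $\beta\in\mathbb R^{A\cup S}$ with $\|\beta\|\le K\lambda$. This sum has mean at most $e^{-\epsilon n}\lambda^{-m}(K\lambda/\sqrt k)^k$, so w.h.p. it is at most $e^{-\epsilon n/2}k^{-k/2}$.

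For $S$ containing the support of $\hat b$, the rows of $(X_A,G_S)$ have norm at most $K\sqrt n$ by (A.7). Let $\theta\sim N(0,t^2I_k)$ with $t=n^{-1/2}/\log n$. With probability at least $1/2$, both $\|\theta\|$ and $\|(X_A,G_S)\theta\|_\infty$ are at most $K/\sqrt{\log n}$. The set of these $\theta$ has volume at least $t^k/2=k^{-k/2}e^{-o(n)}$. Hence $\hat\beta_m+\theta$ is not bad for one of them, and its value of $D$ is at least $\hat D-o(n)$. ∎

Put $M(u)=u+\nabla\Psi(u)=E^*(u+g\,|\,u+g\in\mathcal C)$, which lies in $\mathcal C$. The matrix $\nabla M$ is a covariance matrix, and it is at most $I$ because $\Psi$ is concave. Thus $M$ and $\nabla\Psi$ are $1$-Lipschitz. Also $\|M(0)\|\le\sqrt n$, since $\|g\|$ is independent of the ordering of $g$.

**Lemma 4.** *The following hold uniformly for $\gamma,\gamma'$ in a bounded set, where $u=X_A\gamma$ and $u'=X_A\gamma'$.*

*(i) $\langle u'-u,\nabla\Psi(u')-\nabla\Psi(u)\rangle\le-(n/2)(\gamma'-\gamma)^T\mathcal I(\gamma'-\gamma)+o_P(n)$.*

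*(ii) $\Psi_\sigma(u)\ge-Kn$ for all $\sigma$. For each $\epsilon>0$ there is $\sigma_0$ such that w.h.p. $|\Psi_\sigma(u)-\Psi(u)|\le\epsilon n$ for all $\sigma\ge\sigma_0$.*

**Proof.** (i) Let $X^\circ$ have rows $\delta_i\{\mathbf x_{iA}-E(\mathbf x_{iA}|Z_i,\delta_i)\}$. We first show that

$$\sup\{\|X^{\circ T}\eta\|:\eta\in\mathcal C,\ \|\eta\|\le K\sqrt n\}=o_P(n).\tag{A.8}$$

Given the outcomes, the rows are independent and centered. Their partial sums in failure order are uniformly $O_P(\sqrt n)$ by Kolmogorov's inequality. Clip $\eta$ at $\pm n^{1/3}$. The clipped vector is monotone along the failures, so by summation by parts it contributes $O_P(n^{5/6})$. The remainder has $\ell_1$-norm at most $\|\eta\|^2/n^{1/3}$, and it contributes $O_P(n^{2/3}\log n)$. This proves (A.8).

Let $d=u'-u$ and $d^\circ=X^\circ(\gamma'-\gamma)$. By (A.8), the left side of (i) equals

$$\langle d-d^\circ,M(u')-M(u)\rangle-\|d\|^2+o_P(n)\le\tfrac12(\|d-d^\circ\|^2-\|d\|^2)+o_P(n).$$

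The law of large numbers gives (i).

(ii) Let $g_i'$ be the increasing function of $g_i+\xi_i/\sigma$ that is standard normal, and let $\mathcal E=\{g'\in\mathcal C\}$. By (2.4) and a change of mean,

$$L_\sigma(u):=\Psi_\sigma(u)+\|u\|^2/2=\log E^*(e^{\langle u,g\rangle}|\mathcal E),$$

$$L(u):=\Psi(u)+\|u\|^2/2=\log E^*(e^{\langle u,g'\rangle}|\mathcal E).$$

Symmetric functions of the pairs $(g_i,g_i')$ are independent of $\mathcal E$. In particular, Jensen's inequality gives $L_\sigma(u)\ge-\|u\|\sqrt n$, which is the first assertion.

Put $\Delta=g-g'$ and fix $r\ge2$. For every $t$,

$$r|u_i\Delta_i|\le5r^2u_i^2I(|u_i|>t)+rt|\Delta_i|+\Delta_i^2/20.$$

As $\sigma\to\infty$ we have $\Delta_1\to0$. Since $\Delta_1^2\le2g_1^2+2g_1'^2$, uniform integrability gives $E\exp(rt|\Delta_1|+\Delta_1^2/20)\to1$. Taking $t$ large and then $\sigma_0$ large, we obtain $E^*(e^{r|\langle u,\Delta\rangle|}|\mathcal E)\le e^n$ w.h.p. With $r'=r/(r-1)$, Hölder's inequality yields

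$$L_\sigma(u)\le L(r'u)/r'+n/r,\qquad L(u/r')\le L_\sigma(u)/r'+n/r.$$

Since $L(0)=0$ and $\nabla L=M$, these imply $|L_\sigma(u)-L(u)|\le Kn/r$. Take $r$ large. ∎

**Proof of Theorem 2.** By Lemma 4(i) and concavity, w.h.p. $\tilde\gamma$ exists and $\|\tilde\gamma\|\le K$. Moreover, uniformly on bounded sets,

$$\Psi(X_A\gamma)\le\Psi(X_A\tilde\gamma)-cn\|\gamma-\tilde\gamma\|^2+o_P(n).\tag{A.9}$$

By Theorem 1, w.h.p. $\|\hat b\|\ge c\lambda\to\infty$ and $\hat\gamma=\hat\alpha/\|\hat b\|$ is bounded. Markov's inequality gives $\Phi(\sigma u,\sigma,y)\ge y-\Psi_\sigma(u)$. Lemmas 3 and 4(ii) therefore imply

$$\hat D\le H'+\Psi(X_A\hat\gamma)+o_P(n).\tag{A.10}$$

Conversely, apply (A.6) with $u=X_A\tilde\gamma$ and $a=H'-2\epsilon n$. We obtain $\sigma$ and $y=a+\Psi_\sigma(u)\ge H-Kn$ with $\Phi(\sigma u,\sigma,y)\le H'-\epsilon n$. By (A.2), some $x$ with $\|x\|\le K\sqrt n$ has $D(\sigma(u+x))\ge y$. Then (A.3) gives $\sigma\ge c\lambda\to\infty$. Lemmas 2(ii) and 4(ii) show that w.h.p.

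$$\hat D\ge y\ge H'+\Psi(X_A\tilde\gamma)-3\epsilon n.$$

Together with (A.9) and (A.10), this proves both assertions. ∎

**Proof of Theorem 3.** Take $\kappa_n=\|\hat\alpha\|/\|\alpha^*\|$ whenever this is defined and positive. By passing to subsequences, we may assume $H/n\to h\in[0,\infty]$. We may also center $\mathbf x_A$.

Put $v=X_A\alpha^*$. For each $\alpha$ we can write $X_A\alpha=av+sw$, where $w\sim N(0,I_n)$ is independent of $v$ and the outcomes. Here $s\ge0$, and $s=0$ only if $\alpha=a\alpha^*$.

Let $\mu_i=E(v_i|Z_i,\delta_i)$ and $\Lambda_0(t)=\int_0^th_0$. The conditional law of $v_i$ is $N(0,\omega^2)$, with $\omega>0$, tilted by $\exp\{\delta_iv_i-\Lambda_0(Z_i)e^{v_i}\}$. Its mean is strictly increasing in $\delta_i$ and strictly decreasing in $\Lambda_0(Z_i)$. Hence $\mu\in\mathcal C$. Censored subjects have $\mu_i\le0$, and for failures $\mu_i\to\omega^2$ as $\Lambda_0(Z_i)\to0$. If $f$ depends only on the outcomes and $\|f\|\le K\sqrt n$, then

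$$\langle f,v\rangle=\langle f,\mu\rangle+O_P(\sqrt n).\tag{A.11}$$

*Case 1: $h=\infty$.* For $\eta\in\mathcal C$ we have $\mathcal C+\eta\subset\mathcal C$, so $\langle\nabla\Psi(0),\eta\rangle\ge0$. Let $e_k$ be the indicator vector of the first $k$ failures. Restricting to $g_i>-t/2$ for these subjects and $g_i<t/2$ for all others gives

$$\Psi(te_k)\ge\sum_{j\le k}\log\frac{|R_j|}{k-j+1}+n\log Pr(g_1<t/2)\ge ck+n\log Pr(g_1<t/2).$$

Take $t$ large and use concavity. It follows that $\langle\nabla\Psi(0),e_k\rangle\ge cn$ whenever $k/n$ is bounded below.

Now $\mu=\min(\mu,0)+\int_0^\infty I(\mu>r)\,dr$ coordinatewise, and each term lies in $\mathcal C$. For $r\le\omega^2/2$, the indicator is w.h.p. some $e_k$ with $k\ge cn$. By (A.11), $\langle\nabla\Psi(0),v\rangle\ge cn$.

Since $\nabla\Psi$ is $1$-Lipschitz and Lemma 4(i) holds, a maximizer $\tilde a$ of $a\mapsto\Psi(av)$ lies w.h.p. in $[c,K]$. The vector $\nabla\Psi(\tilde av)$ is orthogonal to $v$ and independent of each $w$ above. Thus $X_A^T\nabla\Psi(\tilde av)=O_P(\sqrt n)$. Lemma 4(i) gives $\tilde\gamma=\tilde a\alpha^*+o_P(1)$, and Theorems 1 and 2 complete this case.

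*Case 2: $h<\infty$.* Now $H'=H+o(n)$, and $(\hat\alpha,\|\hat b\|,\hat D/n)$ is tight by Theorem 1. Pass to a subsequence along which it converges in law, and fix $(\alpha,\sigma,y)$ in the support of the limit. It suffices to prove that $\alpha$ is a positive multiple of $\alpha^*$. Note that $y\ge\bar D(\alpha^*)$.

Fix a small $\epsilon>0$. The constants below do not depend on $\epsilon$. By Lemma 3, there is an event $\mathcal E$, with probability bounded away from zero, on which

$$\hat D\le(y+\epsilon)n,\qquad \Phi\{X_A\alpha',\sigma',(y-\epsilon)n\}\le(h+\epsilon)n\tag{A.12}$$

for some $(\alpha',\sigma')$ within $\epsilon$ of $(\alpha,\sigma)$. Bound $D$ by its tangent plane at $X_A\alpha'$, and use (A.4) and the normal tail bound. This gives

$$y-\epsilon\le\bar D(\alpha')+K\sigma'(h+\epsilon)^{1/2}+o_P(1).$$

If $\sigma h=0$, letting $\epsilon\to0$ shows that $\bar D(\alpha)\ge\bar D(\alpha^*)$, so $\alpha=\alpha^*$. From now on assume $\sigma h>0$, and put $u=X_A\alpha=av+sw$.

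*Step 1: changing the parameters.* Let $Q$ be the law of $g$ given $D(u'+\sigma'g)\ge y'$. Jensen's inequality gives $E_Q\|g\|^2\le4\Phi(u',\sigma',y')+2n$, and also

$$\Phi(u'+\sigma'd,r\sigma',y')\le\Phi(u',\sigma',y')+n\log r+E_Q\Big\{\frac{\|g-d\|^2}{2r^2}-\frac{\|g\|^2}2\Big\}.\tag{A.13}$$

Write $\phi(u',\sigma')=\Phi\{u',\sigma',(y-\epsilon)n\}$. By (A.12) and (A.13), $\phi(u,\sigma)\le(h+K\epsilon)n$ on $\mathcal E$.

*Step 2: shifting along $\mu$.* Let $\mathcal K=\{(\alpha',\sigma'):\|\alpha'\|\le\|\alpha\|+1,\ \sigma/2\le\sigma'\le2\sigma\}$. We claim that for a large constant $t$, w.h.p.

$$\Phi\{X_A\alpha'+t\mu,\sigma',(y+1)n\}\le\log2\quad\text{on }\mathcal K.\tag{A.14}$$

By concavity, $2D(X_A\alpha'+t\mu+\sigma'g)\ge D(2t\mu)+D(2X_A\alpha'+2\sigma'g)$. The last term exceeds $-Kn$ with conditional probability at least $1/2$, because $D(\eta)\ge-\sqrt n\|\eta\|-N\log\{\sum_ie^{\eta_i}/(cn)\}$. By Jensen's inequality,

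$$D(2t\mu)\ge-N\log\Big\{Kn^{-2}\sum_j\sum_{i\in R_j}e^{2t(\mu_i-\mu_{(j)})}\Big\}.$$

The normalized double sum converges to $E\{\delta_1I(Z_2\ge Z_1)e^{2t(\mu_2-\mu_1)}\}$. This tends to zero as $t\to\infty$, since $\mu_2<\mu_1$ almost surely on the indicated event. The claim follows.

*Step 3: near optimality.* Suppose that $\phi(X_A\alpha',\sigma')\le hn$ at a point of $\mathcal K$. Use the convexity of $\Phi$, giving weight $3\epsilon$ to (A.14), and then remove the shift $3\epsilon t\mu$ by (A.13). The result is

$$\Phi\{X_A\alpha',\sigma',(y+2\epsilon)n\}\le\phi(X_A\alpha',\sigma')+K\epsilon n.$$

If the right side were below $H-\epsilon n$, Lemma 2(i) would give $\hat D\ge(y+2\epsilon)n$ w.h.p., contrary to (A.12). So on $\mathcal E$, apart from a set of probability $o(1)$,

$$\inf_{\mathcal K}\phi(X_A\alpha',\sigma')\ge(h-K\epsilon)n.\tag{A.15}$$

Let $\bar g(u')$ and $\Sigma(u')$ be the mean and covariance of $g$ given $D(u'+\sigma g)\ge(y-\epsilon)n$. Then $\bar g=-\sigma\nabla\phi(\cdot,\sigma)$ and $\nabla\bar g=(\Sigma-I)/\sigma$, where $0\le\Sigma\le I$ by convexity. By Step 1 and (A.15), $(\alpha,\sigma)$ minimizes $\phi$ over $\mathcal K$ to within $K\epsilon n$. Perturbing $\alpha$ and $\sigma$ by amounts of order $\sqrt\epsilon$ in (A.13) gives

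$$\|X_A^T\bar g(u)\|\le K\sqrt\epsilon\,n,\qquad \|\bar g(u)\|^2+\mathrm{tr}\,\Sigma(u)\le n+K\sqrt\epsilon\,n.\tag{A.16}$$

By convexity, (A.14) and (A.15), for both $u'=u$ and $u'=0$,

$$\langle\bar g(u'),\mu\rangle\ge(\sigma/t)\{\phi(u',\sigma)-\log2\}\ge cn.\tag{A.17}$$

Hence $\|\bar g(u)\|^2\ge cn$, and (A.16) gives $n-\mathrm{tr}\,\Sigma(u)\ge cn$ for small $\epsilon$. Also $\|\bar g(0)\|\le\|\bar g(u)\|+\|u\|/\sigma\le K\sqrt n$, and $\bar g(0)$ depends only on the outcomes.

*Step 4: the direction.* For Lipschitz $f$, Theorem 2.1 of Bellec and Zhang (2021) implies

$$E\{\langle w,f(w)\rangle-\mathrm{div}f(w)\}^2\le E\|f(w)\|^2+E\|\nabla f(w)\|_F^2.$$

Apply this to $f(w)=\bar g(av+sw)$, given $v$ and the outcomes, on the event $\|\bar g(0)\|\le K\sqrt n$. We obtain

$$\langle w,\bar g(u)\rangle=-(s/\sigma)\{n-\mathrm{tr}\,\Sigma(u)\}+O_P(\sqrt n).$$

If $s>0$, then $w=X_A(\alpha-a\alpha^*)/s$, and this contradicts (A.16) for small $\epsilon$. Hence $\alpha=a\alpha^*$. If $a\le0$, then convexity, (A.11) and (A.17) give

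$$\langle\bar g(av),v\rangle\ge\langle\bar g(0),v\rangle\ge cn,$$

again contradicting (A.16). Therefore $a>0$. ∎

**Proof of Theorem 4.** In this proof, $K$ does not depend on $\epsilon$. Let $e_1,e_2$ be the indicator vectors of the two rare groups, whose hazards are $k_1=2$ and $k_2=128$. Then $u=X_A\tilde\gamma=\theta_1e_1+\theta_2e_2$, with $\tilde\gamma_2=\theta_2-6\theta_1$. The score equations for (2.5) read $\theta_l\|e_l\|^2=\langle e_l,M(u)\rangle$.

Given a failure at any time, group $l$ has probability at most $K\epsilon$. A subject is in group $l$ and censored with probability at most $\epsilon^3$. So the combination $e_l^\circ$ of the columns of $X^\circ$ that corresponds to $e_l$ satisfies $\|e_l-e_l^\circ\|\le K\epsilon\sqrt n$ w.h.p. By (A.8) and the Lipschitz property of $M$,

$$|\langle e_l,M(u)-M(0)\rangle|\le K\epsilon^{3/2}n\|\theta\|+o_P(n).$$

No subject is censored before $\tau$, so $M(0)_{(j)}$ is the expected $j$th largest of $n$ standard normal variables. Let $\psi$ be the standard normal quantile function, and let $\bar F$ be the marginal survival function of $T$. The variables $\psi\{\bar F(T_i)\}$ are independent and standard normal, and the variances of their order statistics sum to $o(n)$. Censored subjects contribute at most $K\epsilon^{3/2}n$ to $\langle e_l,M(0)\rangle$, by the Cauchy–Schwarz inequality. Dividing the score equation by $\|e_l\|^2=\epsilon n+o_P(n)$ gives

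$$\big|\theta_l-E[\delta\,\psi\{\bar F(T)\}\mid\text{group }l]\big|\le K\sqrt\epsilon\,(1+\|\theta\|)+o_P(1).$$

As $\epsilon\to0$, we have $\tau\to\infty$ and $\bar F(t)\to e^{-t}$, with $e^{-128t}\le\bar F(t)\le e^{-t}$. In group $l$, the variable $e^{-T}$ is distributed as the maximum of $k_l$ independent uniform variables. By dominated convergence, the expectation tends to the mean of the maximum of $k_l$ standard normal variables. This mean is $\pi^{-1/2}$ for $l=1$, and is at most $(2\log128)^{1/2}<3.12$ for $l=2$.

Since $6\pi^{-1/2}>3.38$, for small $\epsilon$ we have $\tilde\gamma_2<-0.2$ w.h.p. Theorems 1 and 2 now give $\hat\alpha_2\le-c\lambda$. ∎

## References

Andersen, P. K. and Gill, R. D. (1982). Cox's regression model for counting processes: a large sample study. *The Annals of Statistics*, **10**, 1100–1120.

Bellec, P. C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *The Annals of Statistics*, **49**, 1864–1903.

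Candès, E. J. and Sur, P. (2020). The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. *The Annals of Statistics*, **48**, 27–42.

Chen, X., Liu, C. C. and Xu, S. (2021). An efficient algorithm for joint feature screening in ultrahigh-dimensional Cox's model. *Computational Statistics*, **36**, 885–910.

Cover, T. M. (1967). The number of linearly inducible orderings of points in $d$-space. *SIAM Journal on Applied Mathematics*, **15**, 434–439.

Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space (with discussion). *Journal of the Royal Statistical Society, Series B*, **70**, 849–911.

Fan, J. and Zhou, W.-X. (2016). Guarding against spurious discoveries in high dimensions. *Journal of Machine Learning Research*, **17**(203), 1–34.

Guo, Y., Zhu, Z. and Fan, J. (2020). Best subset selection is robust against design dependence. arXiv:2007.01478.

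Kalbfleisch, J. D. and Prentice, R. L. (1973). Marginal likelihoods based on Cox's regression and life model. *Biometrika*, **60**, 267–278.

Lehec, J. (2013). Representation formula for the entropy and functional inequalities. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, **49**, 885–899.

Li, K.-C. and Duan, N. (1989). Regression analysis under link violation. *The Annals of Statistics*, **17**, 1009–1052.

Pettitt, A. N. (1982). Inference for the linear model using a likelihood based on ranks. *Journal of the Royal Statistical Society, Series B*, **44**, 234–243.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum (Szeged)*, **34**, 335–343.

Prentice, R. L. (1978). Linear rank tests with right censored data. *Biometrika*, **65**, 167–179.

Venkataramanan, R., Joseph, A. and Tatikonda, S. (2014). Lossy compression via sparse linear regression: performance under minimum-distance encoding. *IEEE Transactions on Information Theory*, **60**, 3254–3264.

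Venkataramanan, R., Sarkar, T. and Tatikonda, S. (2014). Lossy compression via sparse linear regression: computationally efficient encoding and decoding. *IEEE Transactions on Information Theory*, **60**, 3265–3278.

Xiong, S. (2014). Better subset regression. *Biometrika*, **101**, 71–84.

Xu, C. and Chen, J. (2014). The sparse MLE for ultrahigh-dimensional feature screening. *Journal of the American Statistical Association*, **109**, 1257–1269.

Xu, Y., Ohzeki, M. and Kabashima, Y. (2025). Storage capacity of perceptron with variable selection. arXiv:2512.01861.

Yang, G., Yu, Y., Li, R. and Buu, A. (2016). Feature screening in ultrahigh dimensional Cox's model. *Statistica Sinica*, **26**, 881–901.

Yang, G., Zhang, L., Li, R. and Huang, Y. (2019). Feature screening in ultrahigh-dimensional varying-coefficient Cox model. *Journal of Multivariate Analysis*, **171**, 284–297.

Zhang, X., Zhou, H. and Ye, H. (2022). A modern theory for high-dimensional Cox regression models. arXiv:2204.01161.
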